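\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem*{notrem}{Notational Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\kin}{\kappa^{\rm in}}
\newcommand{\kout}{\kappa^{\rm out}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{\bf Large Deviations of the Eigenvalues of Spiked Population Models with Non-Gaussian Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
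\maketitle

\begin{abstract}
Baik and Silverstein found the almost sure limits of the extreme sample eigenvalues of a spiked population model. We ask how unlikely it is that an eigenvalue misses its limit. For arbitrary population eigenvectors, we determine the exact exponential rate of the lower tails when the entries have only a finite variance, and of the upper tails of the large eigenvalues when the entries are sharp sub-Gaussian. All the rates are given by one variational formula.
\end{abstract}

\section{Introduction}

Suppose that $n$ samples of a $p$-dimensional vector are observed, and that $p/n\to c$. If the population covariance matrix is the identity, the non-zero eigenvalues of the sample covariance matrix fill the Marchenko--Pastur interval $[x_-,x_+]$, where $x_\pm=(1\pm\sqrt c)^2$. In Johnstone's spiked model \cite{J}, finitely many of the population eigenvalues $\sigma_1\ge\dots\ge\sigma_p$ differ from $1$, and some of the sample eigenvalues $s_1\ge\dots\ge s_p$ may leave this interval. Set
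\[
\psi(\alpha)=\alpha+\frac{c\alpha}{\alpha-1}.
\]
Baik and Silverstein \cite{BS} proved, for entries with four moments and each fixed $k$, that almost surely
\begin{equation}\label{eq:BS}
s_k\to\psi\bigl(\max\{\sigma_k,1+\sqrt c\}\bigr)
\qquad\text{and, if $c<1$,}\qquad
s_{p+1-k}\to\psi\bigl(\min\{\sigma_{p+1-k},1-\sqrt c\}\bigr).
\end{equation}

These limits do not say how reliable a separated eigenvalue is. For example, take a single spike $\alpha>1+\sqrt c$ and a threshold $x\in(x_+,\psi(\alpha))$. How small is the probability that $s_1\le x$, so that the spike is missed? We will see that it is exponentially small in $n$ for every distribution with finite variance, and we will find the exponent. If the eigenvector of the spike is spread out, the exponent is the Gaussian one, however heavy the tails are. Otherwise it depends in general on both the eigenvector and the distribution.

The fluctuations around \eqref{eq:BS} have been studied extensively; see \cite{BBP,Paul,BY,BKYY}. Large deviations of the spiked model are known for \emph{Gaussian} samples: see \cite{BDMN,BG} for one spike, and Guionnet and Husson \cite[Proposition 8]{GH2} for several. For sharp sub-Gaussian samples \emph{without spikes}, the largest eigenvalues have the Gaussian rate \cite{GH1}, \cite[Theorem 4]{GH2}. Husson and McKenna \cite{HM} extended this, for $s_1$, to diagonal population matrices, under an assumption that excludes spikes. Non-Gaussian rates were obtained in \cite{FHK} for white samples with $p$ much smaller than $n$, and in \cite{AGH,CDG} for sub-Gaussian Wigner matrices. Here we (i) allow spikes together with non-Gaussian samples, (ii) assume nothing about the population eigenvectors, (iii) treat every fixed index $k$, and (iv) need only two moments for the lower tails.

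\subsection{Model}

Let $\F=\mathbb R$ and $\beta=1$, or $\F=\mathbb C$ and $\beta=2$. Let $Z$ be a $p\times n$ matrix of independent copies of an $\F$-valued random variable $\xi$ with
\begin{equation}\label{eq:mom}
\E\xi=0,\qquad \E|\xi|^2=1,\qquad\text{and}\quad \E\xi^2=0\ \text{ if }\beta=2 .
\end{equation}
We call $\xi$ \emph{sharp sub-Gaussian} if in addition
\begin{equation}\label{eq:ssg}
\E e^{\operatorname{Re}(\bar t\xi)}\le e^{|t|^2/(2\beta)},\qquad t\in\F .
\end{equation}
Gaussian, uniform and symmetric Bernoulli variables are examples.

Let $T=T_p$ be a positive definite matrix over $\F$. We assume that $r$ of its eigenvalues are fixed positive numbers and that the other $p-r$ equal $1$. Its eigenvectors may depend on $p$ in any way. The numbers $s_1\ge\dots\ge s_p$ are the eigenvalues of
\[
B_p=\frac1nT^{1/2}ZZ^*T^{1/2},
\]
and $\cL_p$ is the law of one column of $T^{1/2}Z$. Throughout, $p/n\to c\in(0,\infty)$ and $k\ge1$ is fixed. The eigenvalues of a Hermitian matrix $Q$ are written $\lambda_1(Q)\ge\lambda_2(Q)\ge\cdots$, and $\lambda_{-i}(Q)$ is the $i$th smallest.

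\subsection{Results}

Let $x>x_+$, or let $c<1$ and $0<x<x_-$. The equation $\psi(q)=x$ has two roots $\omega,\omega'$. We label them so that $1<\omega'<\omega<x$ in the first case and $x<\omega<\omega'<1$ in the second. Thus $\omega$ is the spike which produces the limit $x$ in \eqref{eq:BS}. Set
\[
h(q)=\log q-q-c\log|x-q| .
\]
Let $\bar q$ be the point nearest to $q$ in the closed interval with endpoints $\omega,\omega'$, and define
\[
\kout_x(q)=h(\bar q)-h(\omega),\qquad
\kin_x(q)=\begin{cases}0,&q\le\omega,\\ h(q)-h(\omega),&\omega<q<x,\\ \infty,&q\ge x,\end{cases}
\]
the latter for $x>x_+$ only. Both functions are non-negative. For a law $\rho$ on $\F^d$ and a function $\phi$ of a Hermitian matrix, put
\begin{equation}\label{eq:J}
J(\rho,\phi)=\inf_\nu\bigl\{H(\nu|\rho)+\phi(\Sigma_\nu)\bigr\},\qquad \Sigma_\nu=\int yy^*\,d\nu(y).
\end{equation}
Here $H$ is the relative entropy, and $\nu$ ranges over the laws on $\F^d$ with finite second moments. We say that events $\cE_p$ \emph{have rate} $J_p\in[0,\infty]$ if $\PP(\cE_p)^{1/n}-e^{-J_p}\to0$. For bounded $J_p$ this means that $\PP(\cE_p)=e^{-nJ_p+o(n)}$.

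\begin{thm}[large eigenvalues, lower tail]\label{thm1}
Assume \eqref{eq:mom}, and let $x>x_+$. The event $\{s_k\le x\}$ has rate $J(\cL_p,\phi)$, where
\[
\phi(Q)=\frac\beta2\sum_{i\ge k}\kin_x(\lambda_i(Q)).
\]
\end{thm}

Thus the cheapest deviation has two parts. The samples imitate another population $\nu$, at the price $H(\nu|\cL_p)$. Then a price which does not depend on $\xi$ is paid for each eigenvalue of $\Sigma_\nu$, from the $k$th on, that still exceeds $\omega$. The other tails have the same form.

\begin{thm}[large eigenvalues, upper tail]\label{thm2}
Assume \eqref{eq:mom} and \eqref{eq:ssg}, and let $x>x_+$. The event $\{s_k\ge x\}$ has rate $J(\cL_p,\phi)$, where
\[
\phi(Q)=\frac\beta2\sum_{i=1}^k\kout_x(\lambda_i(Q)).
\]
\end{thm}

\begin{thm}[small eigenvalues, lower tail]\label{thm3}
Assume \eqref{eq:mom}, and let $c<1$ and $0<x<x_-$. The event $\{s_{p+1-k}\le x\}$ has rate $J(\cL_p,\phi)$, where
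\[
\phi(Q)=\frac\beta2\sum_{i=1}^k\kout_x(\lambda_{-i}(Q)).
\]
\end{thm}

Write $g_s(t)=t-s-s\log(t/s)$ for $s,t>0$.

\begin{cor}\label{cor}
The following holds under the assumptions of the respective theorems.
\begin{itemize}
\item[(i)] The rate is $0$ if the limit in \eqref{eq:BS} satisfies the inequality defining the event. Otherwise its lower limit is positive.
\item[(ii)] If the spikes have orthonormal eigenvectors whose entries tend to $0$ uniformly, the rates in Theorems \ref{thm1} and \ref{thm2} converge to those of Gaussian samples.
\item[(iii)] Let $T=I+(\alpha-1)uu^*$ with $|u|=1$, $\alpha>1+\sqrt c$, and let $x_+<x<\psi(\alpha)$. With $q_*=x-\frac{c\alpha}{\alpha-1}$,
\[
-\frac1n\log\PP(s_1\le x)\to\begin{cases}
\frac\beta2\bigl[g_1(q_*/\alpha)+h(q_*)-h(\omega)\bigr]&\text{if }\max_i|u_i|\to0,\\[3pt]
\frac\beta2\kin_x(\alpha)&\text{if $u=e_1$ and $|\xi|=1$.}\end{cases}
\]
\end{itemize}
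\end{cor}

\subsection{Discussion}

Under \eqref{eq:ssg}, Theorems \ref{thm1} and \ref{thm2} give both tails of every eigenvalue that separates above the bulk. Its almost sure convergence then follows from Corollary \ref{cor}(i). The lower tails need less than the hypothesis of \cite{BS} on the moments.

The eigenvectors play no role in \eqref{eq:BS}, but their effect on the rate can be large. For real samples with $c=0.5$ and one spike $\alpha=4$, the limit of $s_1$ is $4.667$. Corollary \ref{cor}(iii) gives the following rates for $\{s_1\le4.3\}$.
\begin{center}
\begin{tabular}{|c|c|c|}\hline
& $u=p^{-1/2}(1,\dots,1)$ & $u=e_1$\\ \hline
Gaussian & 0.0024 & 0.0024\\ \hline
Bernoulli $\pm1$ & 0.0024 & 0.0645\\ \hline
\end{tabular}
\end{center}
We do not determine the upper tails of the small eigenvalues, the upper tails without \eqref{eq:ssg}, or the deviations of $s_n$ when $c>1$.

Several ideas in the proof come from earlier work. The splitting of an eigenvector into localized and delocalized parts is central in \cite{AGH,CDG}, although we do not use the spherical integrals of those papers. Block Jacobi models for spiked matrices appear in \cite{BV}, and large deviations of Jacobi coefficients in \cite{GNR}. Inequality \eqref{eq:LM} is a form of the multiplicative Lidskii theorem of \cite{LM}. Lindeberg's method was applied to free energies in \cite{Ch}, and column by column with a polynomial approximation in \cite{MS}; we use it with multiplicative errors. Nets built by random rounding are used in \cite{Liv}. The choice of a submatrix by duality in Proposition \ref{prop:remove} is modelled on the use of Pietsch factorization in \cite{Tr}.

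Section \ref{sec:var} collects standard facts and studies \eqref{eq:J}. Section \ref{sec:gauss} computes the rates for a Gaussian matrix with a few prescribed rows. Section \ref{sec:comp} compares $Z$ with a matrix most of whose rows are Gaussian. The theorems are proved in Section \ref{sec:proof}.

\section{Standard results and the variational problem}\label{sec:var}

\begin{notrem}
Cases I, II and III refer to Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}. In each, $\cE$ is the event and $\phi$ the function in the theorem, and $J(\rho)=J(\rho,\phi)$. Condition \eqref{eq:ssg} is assumed in case II only. A number is \emph{beyond} $x$ if it is larger than $x$ (when $x>x_+$) or smaller than $x$ (when $x<x_-$). A \emph{$k$-frame} is a matrix with $k$ orthonormal columns, and $U_i$ is the $i$th row of $U$. The columns of $Z$ are $z_j$, and $z=z_1$. For $S\subset\{1,\dots,p\}$, $Z^S$ is obtained from $Z$ by replacing the entries in the rows \emph{outside} $S$ by independent standard $\F$-Gaussian variables. The symbol $o_\delta(1)$ denotes a bound, valid for large $p$, which tends to $0$ with $\delta$. Finally,
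\[
\ell_M(y)=yy^*\min\{1,M/|y|^2\}.
\]
This function is bounded and Lipschitz, and $0\le yy^*-\ell_M(y)\le|y|^4/M$.
\end{notrem}

We use Sanov's theorem and Varadhan's lemma \cite{DZ}, the Gaussian case of \eqref{eq:BS}, and the following facts.
\begin{itemize}
\item[(a)] The average of $n$ independent $[0,1]$-valued variables with means at most $t$ exceeds $\eps$ with probability at most $(et/\eps)^{\eps n}$.
\item[(b)] Let $W$ have a fixed number of columns and bounded norm, and let $|W_i|\le\delta$ for $i\notin S$. By Lindeberg's theorem, the bounded Lipschitz distance between the laws of $W^*z$ and $W^*z^S$ tends to $0$ with $\delta$, uniformly in $W$ and $S$.
\item[(c)] The variables $|v^*z|^2$, $|v|=1$, are uniformly integrable. (Split $\xi$ into a bounded centered part and a part which is small in $L^2$.)
\item[(d)] Assume \eqref{eq:ssg}. For each $L$ there is $C$ such that $\PP(\|Z^S\|>C\sqrt n)\le e^{-Ln}$ for all $S$. If $A$ is the sum of a real linear form and a non-negative quadratic form in the entries, then $\E e^{A}$ does not decrease when some entries are replaced by Gaussian ones. The second statement follows from $e^{|v|^2}=\E\exp(\sqrt{2\beta}\operatorname{Re}\zeta^*v)$, with $\zeta$ standard Gaussian.
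\item[(e)] If $nW$ is a standard Wishart matrix of fixed size with $sn+o(n)$ degrees of freedom, then $W$ satisfies the large deviation principle with speed $n$ and good rate function $\frac\beta2\tr g_s(W)$.
\end{itemize}

The functions $e^{-\kin}$ and $\kout$ are jointly continuous in $c$, $x$ and $q\in[0,\infty]$. Hence, in a fixed dimension, $e^{-J(\rho)}$ is continuous in $(c,x)$, uniformly in $\rho$. The function $\phi$ is non-decreasing in cases I and III, and non-increasing in case II. In \eqref{eq:J} it suffices to take $\nu=f\rho$ with $f$ continuous and compactly supported: condition on a ball, truncate the density, and approximate it boundedly.

\begin{lem}\label{lem:laplace}
Fix $d\ge k$. Let $\rho_n$ be the law of $W_n^*z^{S_n}$, where $W_n$ has $d$ columns and bounded norm, and suppose that $\rho_n\to\rho$ weakly. Let $y_1,\dots,y_n$ be independent with law $\rho_n$, and set $Q_n=\frac1n\sum y_jy_j^*$. Then
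\begin{equation}\label{eq:lap}
J(\rho_n)\to J(\rho),\qquad \limsup\frac1n\log\E e^{-n\phi(Q_n)}\le-J(\rho).
\end{equation}
If $\nu=f\rho$ with $f$ continuous and compactly supported, then for every $\eps>0$
\begin{equation}\label{eq:tilt}
\PP\bigl(\|Q_n-\Sigma_\nu\|<\eps\text{ and all }y_j\in\supp f\bigr)\ge e^{-nH(\nu|\rho)-o(n)}.
\end{equation}
\end{lem}

\begin{proof}
The laws $\nu_n\propto f\rho_n$ satisfy $H(\nu_n|\rho_n)\to H(\nu|\rho)$ and $\Sigma_{\nu_n}\to\Sigma_\nu$. This gives $\limsup J(\rho_n)\le J(\rho)$. The event in \eqref{eq:tilt} has probability tending to $1$ under $\nu_n^{\otimes n}$, so \eqref{eq:tilt} follows by change of measure. It remains to prove the second part of \eqref{eq:lap} and $\liminf J(\rho_n)\ge J(\rho)$.

\emph{Cases I and III.} The function $\Phi(\nu)=\sup_M\phi(\int\ell_M\,d\nu)$ is weakly lower semicontinuous on all laws, and extends $\phi(\Sigma_\nu)$. If $\nu_M$ is $\nu$ conditioned on $\{|y|^2\le M\}$, then $H(\nu_M|\rho)\to H(\nu|\rho)$ and $\Sigma_{\nu_M}\le(1+o(1))\int\ell_M\,d\nu$. Hence $\inf\{H(\cdot|\rho)+\Phi\}=J(\rho)$. By a Skorokhod coupling and (a), the empirical measure of the $y_j$ is exponentially equivalent to that of a sample from $\rho$. Sanov's theorem and Varadhan's upper bound now give the second part of \eqref{eq:lap}. A sequence $\nu_n$ with bounded $H(\nu_n|\rho_n)$ is tight, and $H$ is jointly lower semicontinuous. This gives the bound on $\liminf J(\rho_n)$.

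\emph{Case II.} For $\Theta\ge0$ let $\Lambda_n(\Theta)=\log\int e^{y^*\Theta y}d\rho_n$, and define $\Lambda$ from $\rho$ in the same way. We claim that
\begin{equation}\label{eq:usc}
\limsup\Lambda_n(t\Theta)\le\Lambda(\Theta),\qquad 0<t<1 .
\end{equation}
Order the rows of $W_n$ in $S_n$ by decreasing norm, padding with zeros. Pass to a subsequence along which they converge to $w_1,w_2,\dots$ and $W_n^*W_n$ converges. Replace all but the first $N$ copies of $\xi$ by Gaussian variables. By (d) this does not decrease $\Lambda_n$. The resulting vector can be realized as $Y_{n,N}=\sum_{i\le N}w_{n,i}^*\xi_i+\Gamma_{n,N}\zeta$, with $\Gamma_{n,N}\ge0$ and $\zeta$ standard Gaussian in $\F^d$. As $n\to\infty$ and then $N\to\infty$, its coefficients converge in $\ell^2$ to those of a vector $Y=\sum_iw_i^*\xi_i+\Gamma\zeta$. By (b), $Y$ has law $\rho$. By (d), $\E e^{C|Y_{n,N}-Y|^2}\to1$ for every $C$. H\"older's inequality gives \eqref{eq:usc}.

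Put $\Lambda^*(Q)=\sup_{\Theta\ge0}\{\tr\Theta Q-\Lambda(\Theta)\}$. By (d), $\Lambda_n(\theta I)$ is bounded for small $\theta>0$. Chernoff's bound and the inequality $H(\nu|\rho_n)\ge t\tr\Theta\Sigma_\nu-\Lambda_n(t\Theta)$ therefore give the two required bounds with $\inf(\Lambda^*+\phi)$ in place of $J(\rho)$. By the Gibbs variational formula, the convex function $Q\mapsto\inf\{H(\nu|\rho):\Sigma_\nu\ge Q\}$ on Hermitian matrices has Legendre transform $\Lambda(\Theta)$ for $\Theta\ge0$, and $\infty$ otherwise. So $\Lambda^*$ is its lower semicontinuous hull. Since $\phi$ is continuous and non-increasing,
\begin{equation}\label{eq:dual}
J(\rho)=\inf(\Lambda^*+\phi).\qedhere
\end{equation}
\end{proof}

For a frame $O$, let $\rho_O$ and $\rho_O^S$ be the laws of $O^*T^{1/2}z$ and $O^*T^{1/2}z^S$. Taking a marginal does not increase relative entropy, and preserves it if the density depends on that marginal only. Together with interlacing, this gives
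\begin{equation}\label{eq:marg}
J(\cL_p)\ge J(\rho_O)\ \text{ in case I},\qquad
J(\cL_p)=\inf_{\text{$k$-frames }O}J(\rho_O)\ \text{ in cases II and III}.
\end{equation}

\begin{lem}\label{lem:cont}
Given $\eta>0$ there is $\eps>0$ such that, for all $p$, $e^{-J(\cL_p)}$ changes by at most $\eta$ when $x$ and $T$ are moved by at most $\eps$, provided $T-I$ keeps rank at most $r$.
\end{lem}

\begin{proof}
When $T$ is moved to $T'$, map $\nu$ by $T'^{1/2}T^{-1/2}$. This preserves the relative entropy and multiplies each $\lambda_i=\lambda_i(\Sigma_\nu)$ by $1+O(\eps)$. That settles cases II and III, where $\phi$ has $k$ terms.

In case I it suffices, by symmetry, to show that a value $H(\nu|\cL_p)+\phi(\Sigma_\nu)\le L$ can be nearly matched after the move. First replace $\nu$ by $(1-t)\nu+t\cL_p$. The entropy does not increase, and the new eigenvalues satisfy
\[
\lambda_i'\le\lambda_i+Ct,\qquad \lambda'_{i+r}\le(1-t)\lambda_i+t .
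\]
Fix a large $N$. By the first bound, the sum of the terms with $k\le i<k+N+r$ increases by arbitrarily little if $t$ and $\eps$ are small. For the other terms use the second bound and
\[
\kin_{x'}\bigl((1+C\eps)((1-t)q+t)\bigr)\le\kin_x(q),\qquad q\ge0,\quad|x'-x|\le\eps .
\]
This holds for $\eps\le\eps(t)$. Indeed, as $\omega>1$, the left side vanishes up to a point slightly above $\omega$, and from there to $x$ the inequality at $\eps=0$ holds with a positive margin. We have used $r$ terms of $\phi(\Sigma_\nu)$ twice, and each of them is at most $L/N$.
\end{proof}

\section{Determination of the rate for a bordered Gaussian matrix}\label{sec:gauss}

Fix $d\ge k$, with $d=k$ in cases II and III. Let
\[
X=\begin{pmatrix}R\\G\end{pmatrix},\qquad RR^*=Q,
\]
where $R$ is a deterministic $d\times n$ matrix and $G$ is a $(p-d)\times n$ matrix of independent Gaussian entries of variance $1/n$. In this section $\cE$ refers to the eigenvalues of $XX^*$.

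\begin{prop}\label{prop:gauss}
We have $\PP(\cE)^{1/n}-e^{-\phi(Q)}\to0$ uniformly for bounded $Q$. Moreover $\PP(\cE)^{1/n}\le e^{-\phi(Q)}+o(1)$ uniformly in all $Q$.
\end{prop}

The proof reduces this to a deterministic problem about bidiagonal matrices.

\subsection{When there is one row}

A \emph{chain from $q$} of length $N$ is a list of positive numbers $a_1=q,b_1,a_2,\dots,b_{N-1},a_N$. Its \emph{eigenvalues} are those of $YY^*$, where $Y$ is lower bidiagonal with diagonal $\sqrt{a_l}$ and subdiagonal $\sqrt{b_l}$. Its $l$th \emph{step} $(b_l,a_{l+1})$ has \emph{cost} $g_c(b_l)+g_1(a_{l+1})$, and the cost of the chain is the sum of these. The step $(c,1)$ is called \emph{free}.

The pivots of Gaussian elimination for $YY^*-x$ are $a_l(1-x/q_l)$, where
\begin{equation}\label{eq:ric}
q_1=q,\qquad \frac1{q_{l+1}}=\frac1{a_{l+1}}\Bigl(1-\frac{b_l}{x-q_l}\Bigr).
\end{equation}
Let $\cD=(0,x)$ if $x>x_+$, and $\cD=(x,\infty)$ if $x<x_-$. There is no eigenvalue at or beyond $x$ if and only if all $q_l\in\cD$. A free step from $q$ changes $1/q$ by $-h'(q)$, where
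\[
h'(q)=\frac{(q-\omega)(q-\omega')}{q(x-q)} .
\]
Thus free steps are repelled by $\omega$ and attracted by $\omega'$.

\begin{lem}\label{lem:scalar}
Let $q,\eps>0$.
\begin{itemize}
\item[(i)] A chain from $q$ with at least $j\ge1$ eigenvalues beyond $x$ costs at least $\kout_x(q)+(j-1)\kout_x(\omega')$. Some chain from $q$ of cost less than $\kout_x(q)+\eps$ has an eigenvalue beyond $x$.
\item[(ii)] Let $x>x_+$ and $q<x$. Every sufficiently long chain from $q$ with all $q_l\in\cD$ costs at least $\kin_x(q)-\eps$. Some chain from $q$ with all $q_l\in\cD$ and $q_N<\omega$ costs less than $\kin_x(q)+\eps$.
\end{itemize}
\end{lem}

\begin{proof}
Let the step $(b,a)$ lead from $q$ to $q'$, both in $\cD$. Put $\pi=b/(x-q)$, so that $a=q'(1-\pi)$. The numbers $\tilde b=\pi(x-q')$ and $\tilde a=q(1-\pi)$ are positive, and direct substitution gives
\begin{equation}\label{eq:rev}
g_c(b)+g_1(a)=h(q)-h(q')+g_c(\tilde b)+g_1(\tilde a).
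\end{equation}
So the step costs at least $h(q)-h(q')$. Equality holds for $(\tilde b,\tilde a)=(c,1)$, that is, for the step which reverses a free step from $q'$ to $q$.

Let $\kappa$ be $\kout_x$ or $\kin_x$. We show that every step from $q\in\cD$ to $q'$ costs at least $\kappa(q)-\kappa(q')$. For $\kin_x$ we take $q'\in\cD$ and write $\bar q=\max\{q,\omega\}$. For $\kout_x$ we allow $q'\notin\cD$, and then set $\bar q'=\omega$ and $\kappa(q')=0$. Suppose that $\kappa(q')<\kappa(q)$. In the variable $1/q$, the points $q,\bar q,\bar q',q'$ then lie in this order, and the map \eqref{eq:ric} is increasing on $\cD$. Hence $(b,a)$ carries $\bar q$ to $\bar q'$ or past it, while $(c,1)$ does not move $\bar q$ towards $\bar q'$. Some convex combination of the two steps carries $\bar q$ exactly to $\bar q'$. By convexity it costs no more than $(b,a)$, and by \eqref{eq:rev} it costs at least $h(\bar q)-h(\bar q')=\kappa(q)-\kappa(q')$.

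\emph{Lower bound in (i).} After a small perturbation no pivot vanishes. Let $l$ be the first index with $q_l\notin\cD$. The steps up to $l$ cost at least $\kout_x(q)$. The Schur complement of the first $l$ rows of $YY^*-x$ is the remaining principal submatrix, with one diagonal entry changed by an amount whose sign is opposite to that of the $l$th pivot. So the remaining principal submatrix of $YY^*$ has at least $j-1$ eigenvalues beyond $x$. By interlacing, so has the chain $\omega',b_l,a_{l+1},\dots,a_N$. Now use induction on $j$.

\emph{Lower bound in (ii).} If some $q_l\le\omega+\eta$, the cost is at least $\kin_x(q)-\kin_x(\omega+\eta)$. Otherwise all $q_l\in(\omega+\eta,x)$. There is $\delta>0$ such that, on this interval, any step within $\delta$ of $(c,1)$ lowers $1/q_l$ by at least $\delta$. Since $0<1/q_l<1$, at most $1/\delta$ such steps occur in succession. So the cost tends to infinity with $N$.

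\emph{Constructions.} Let $q$ be strictly between $\omega$ and $\omega'$ in (i), or in $(\omega,x)$ in (ii). Reversed free steps from $q$ converge to $\omega$, at total cost $h(q)-h(\omega)$. Once near $\omega$, an arbitrarily cheap step crosses it. This proves (ii), the case $q<\omega$ being trivial. In (i), free steps then lead out of $\cD$, and one more step ensures an eigenvalue strictly beyond $x$. If $\bar q=\omega$, only this last part is needed. If $\bar q=\omega'$, first approach $\omega'$ by free steps and cross it by an arbitrarily cheap step.
\end{proof}

\subsection{When there are several rows}

A \emph{block chain from $Q$} is a list of positive definite $d\times d$ matrices $A_1=Q^{1/2},B_1,A_2,\dots,A_N$. Now $Y$ has diagonal blocks $A_l$ and subdiagonal blocks $B_l$, and the cost is $\sum_l[\tr g_c(B_l^2)+\tr g_1(A_{l+1}^2)]$.

\begin{lem}\label{lem:block}
Fix a block chain. For all but finitely many $x$ there are $d$ chains of the same length, from $\lambda_1(Q),\dots,\lambda_d(Q)$, with the following properties. Their total cost is at most that of the block chain, none has the eigenvalue $x$, and together they have as many eigenvalues beyond $x$ as the block chain.
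\end{lem}

\begin{proof}
Let $P$ be Hermitian and invertible, and let $A>0$. Then
\begin{equation}\label{eq:LM}
\lambda_i(APA)=t_i\lambda_i(P)\quad\text{with}\quad t_i>0,\quad\sum_ig_s(t_i)\le\tr g_s(A^2).
\end{equation}
Indeed, differentiating the eigenvalues of $A^\tau PA^\tau$ gives $\log t_i=\int_0^1v_i(\tau)^*(\log A^2)v_i(\tau)\,d\tau$ for orthonormal eigenvectors $v_i(\tau)$. Jensen's inequality for the convex function $u\mapsto g_s(e^u)$ yields \eqref{eq:LM}.

Define
\[
Q_1=Q,\qquad P_l=B_l(x-Q_l)^{-1}B_l,\qquad Q_{l+1}=A_{l+1}(I-P_l)^{-1}A_{l+1}.
\]
These are rational functions of $x$. The matrices $x-Q_l$ and $I-P_l$ are invertible for large $x$, and hence for all but finitely many $x$. By induction, the block pivots of $YY^*-x$ are $A_l(I-xQ_l^{-1})A_l$. Two applications of \eqref{eq:LM} show that the eigenvalues of $Q_{l+1}$ arise from those of $Q_l$ by $d$ steps \eqref{eq:ric}, of total cost at most $\tr g_c(B_l^2)+\tr g_1(A_{l+1}^2)$. Join these steps into $d$ chains. The signs of their pivots are the signs of the eigenvalues of the block pivots, so Sylvester's law of inertia completes the proof.
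\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
By invariance we may take $Q=\diag(q_1,\dots,q_d)$ with $q_1\ge\dots\ge q_d$, and $R=(Q^{1/2},0)$. The eigenvalues of $X^*X=R^*R+G^*G$ are non-decreasing and $1$-Lipschitz in each $q_i$. So it suffices to prove the first statement for fixed $Q>0$. The second follows from the first. In cases I and III, lower each $q_i$ to at most $\max\{x,1\}$. In case II, delete the rows with $q_i>x$ and reduce $k$ by their number. These operations leave $\phi$ unchanged and do not decrease $\PP(\cE)$.

Rotate rows and columns alternately, leaving the first $d$ rows in place, to bring the first $Nd$ rows of $X$ to block bidiagonal form. This gives a random block chain from $Q$. Its blocks are independent, and $nB_l^2$ and $nA_{l+1}^2$ are Wishart with $p-ld$ and $n-ld$ degrees of freedom. By (e), it satisfies the large deviation principle with rate $\frac\beta2$ times the cost. The matrix $YY^*$ is the compression of $XX^*$ to a space containing $(XX^*)^le_i$ for all $l<N$ and $i\le d$.

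\emph{Case I, upper bound.} On $\cE$ the block chain has at most $k-1$ eigenvalues above $x$, which is a closed condition. Apply Lemma \ref{lem:block} at a point of $(x,x+\eps)$. At least $d-k+1$ of the resulting chains have all their eigenvalues below $x+\eps$, and in particular start below $x+\eps$. Use Lemma \ref{lem:scalar}(ii) at $x+\eps$, let $N\to\infty$, and then let $\eps\to0$.

\emph{Case I, lower bound.} By interlacing we may delete the first $k-1$ rows, and so assume that $k=1$ and all $q_i<x$. Pad the chains of Lemma \ref{lem:scalar}(ii) with free steps to a common length, and form a diagonal block chain. On a neighborhood of it, the block pivots are negative definite and $0<Q_N\le\alpha$ for some $\alpha\in(1+\sqrt c,\omega)$. The Schur complement of the first $(N-1)d$ rows of $XX^*-x$ is congruent, through $Q_N^{1/2}A_N^{-1}\oplus I$, to $X'X'^*-x$. Here $X'$ has the same form as $X$, with $Q_N$ in place of $Q$ and a Gaussian part independent of the chain. Compare $X'$, by monotonicity, with the Gaussian model having $d$ spikes equal to $\alpha'\in(\alpha,\omega)$. Since $\psi(\alpha')<x$, \eqref{eq:BS} shows that $X'X'^*<x$ with conditional probability tending to $1$.

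\emph{Cases II and III, lower bound.} Form a diagonal block chain from the chains of Lemma \ref{lem:scalar}(i). All nearby block chains have $k$ eigenvalues beyond $x$, and this implies $\cE$.

\emph{Cases II and III, upper bound.} By monotonicity assume that all $q_i\ge\omega'$ in case II, and all $q_i\le\omega'$ in case III. We may also restrict to $\|XX^*\|\le C$. Let $U$ be a $k$-frame of eigenvectors with eigenvalues at or beyond $x$, and let $\Pi$ be the projection on the first $2k$ coordinates.

The law of $X$ is invariant under rotations of its last $p-k$ rows. The $k\times k$ corner $V$ of a Haar matrix of this size has density proportional to $\det(I-V^*V)^{\beta p/2+O(1)}$, so $\PP(V^*V\ge\delta)\ge e^{-C\delta n}$. Using the polar decomposition of the last $p-k$ rows of $U$, we may therefore assume that $U^*\Pi U\ge\delta$, at the price of a factor $e^{C\delta n}$.

Take $x'$ on the side of $x$ towards the bulk, with $|x-x'|=\eps$. Choose a polynomial $P$ such that, on $[0,C]$, we have $P\ge1$ at and beyond $x$, and $|P|\le\eta$ at the points not beyond $x'$. For a unit vector $v$ let $u=P(XX^*)\Pi Uv$. Since $|U^*\Pi Uv|\ge\delta$,
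\[
\pm u^*(XX^*-x')u\ge\eps\delta^2-C\eta^2>0
\]
for small $\eta$, with the sign $+$ in case II. Hence the block chain with blocks of size $2k$ and length $1+\deg P$ has at least $k$ eigenvalues beyond $x'$.

This chain starts from the leading $2k\times2k$ block $\tilde Q$ of $XX^*$, and its steps are independent of $\tilde Q$. We have
\[
\tilde Q=\begin{pmatrix}Q&Q^{1/2}K\\K^*Q^{1/2}&K^*K+W\end{pmatrix},
\]
with $K$ Gaussian and $nW$ an independent Wishart matrix with $n-k$ degrees of freedom. So $\tilde Q$ has the rate function
\[
\tfrac\beta2\bigl[\tr K^*K+\tr g_1(W)\bigr]=\tfrac\beta2\bigl[\tr g_1(\tilde Q)-\tr g_1(Q)\bigr].
\]
Let $\tilde q_1\ge\dots\ge\tilde q_k$ be the $k$ largest eigenvalues of $\tilde Q$ in case II, and the $k$ smallest in case III. Since $\kout$ is maximal at $\omega'$, Lemmas \ref{lem:block} and \ref{lem:scalar}(i) show that a block chain from $\tilde Q$ with $k$ eigenvalues at or beyond $x'$ costs at least $\sum_i\kout_{x'}(\tilde q_i)$. (Apply them at points approaching $x'$ from the side of the bulk.) Letting $\delta,\eps\to0$, we obtain an exponent of at least
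\[
\frac\beta2\inf_{\tilde Q}\sum_{i=1}^k\bigl[g_1(\tilde q_i)+\kout_x(\tilde q_i)-g_1(q_i)\bigr].
\]
Between $\omega$ and $\omega'$, the derivative of $g_1+\kout_x$ is $c/(x-q)$. So this function increases on $[1,\infty)$ in case II and decreases on $(0,1]$ in case III. By interlacing, $\tilde q_i\ge q_i>1$ in case II and $\tilde q_i\le q_i<1$ in case III. The exponent is therefore at least $\phi(Q)$.
\end{proof}

\section{Comparison with Gaussian rows}\label{sec:comp}

Only \eqref{eq:mom} is used in this section.

\begin{lem}\label{lem:small}
For any $\eps,L>0$ there is $\tau>0$ such that, for large $p$, with probability at least $1-e^{-Ln}$,
\[
\sup_{|v|\le\tau}\frac1n\sum_j\min\{1,|v^*z_j|\}\le\eps .
\]
The same holds for each $Z^S$.
\end{lem}

\begin{proof}
Round the real coordinates of $v$, independently and without bias, to adjacent multiples of $\tau/\sqrt{\beta p}$. The result $v'$ has $|v'|\le2\tau$ and lies in a fixed set of size $e^{Cp}$, with $C$ independent of $\tau$. The mean of $|(v-v')^*z_j|$ over the rounding is at most $\tau|z_j|/\sqrt p$. So the supremum is at most
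\[
\max_{v'}\frac1n\sum_j\min\{1,|v'^*z_j|\}+\frac1n\sum_j\min\{1,\tau|z_j|/\sqrt p\}.
\]
Each summand has expectation at most $2\tau$. Apply (a) and a union bound.
\end{proof}

For a $p\times k$ matrix $U$ put $\hat Q_U(Z)=\frac1n\sum_j\ell_M(U^*z_j)$.

\begin{prop}\label{prop:replace}
Fix $M,C,\eps,L>0$ and a sequence $\delta_p\to0$. Let $\cU$ be a non-empty set of $p\times k$ matrices with $\|U\|\le C$ and $|U_i|\le\delta_p$ for $i\notin S$. Let $\Psi(U,Q)$ be real and $C$-Lipschitz, and set $F(Z)=\sup_{U\in\cU}\Psi(U,\hat Q_U(Z))$. For large $p$, uniformly in $S,\cU,\Psi,t$ and for either sign,
\[
\PP\bigl(\pm F(Z)\ge t\bigr)\le e^{\eps n}\,\PP\bigl(\pm F(Z^S)\ge t-\eps\bigr)+e^{-Ln}.
\]
The same holds with $Z$ and $Z^S$ exchanged.
\end{prop}

\begin{proof}
Let $\mathcal N\subset\cU$ be a $\tau$-net of size $e^{C_\tau n}$, and put
\[
\Phi(Z)=\frac1{\theta n}\log\sum_{U\in\mathcal N}\exp\bigl(\theta n\Psi(U,\hat Q_U(Z))\bigr).
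\]
Take $\tau$ small and then $\theta$ large. By Lemma \ref{lem:small}, $|\Phi-F|\le\eps/3$ for both $Z$ and $Z^S$, outside probability $e^{-(L+1)n}$. Let $\chi(u)=\exp(-\lambda n(t-\eps/3\mp u)_+)$, where $\lambda=3(L+1)/\eps$. This equals $1$ when $\pm u\ge t-\eps/3$, and is at most $e^{-(L+1)n}$ when $\pm u<t-2\eps/3$. So it suffices to prove that
\begin{equation}\label{eq:mult}
\E\chi(\Phi(Z))=e^{o(n)}\,\E\chi(\Phi(Z^S)).
\end{equation}

Replace the columns one at a time. Condition on all columns but the $j$th, and let $\Phi_0$ be the value of $\Phi$ when that column is zero. Then
\[
\Phi=\Phi_0+\frac{\log Y}{\theta n},\qquad Y=\sum_{U\in\mathcal N}\pi_Uf_U(U^*z_j).
\]
Here $\pi$ is a probability vector, and the $f_U$ are $C'$-Lipschitz with values in $[1/C',C']$, where $C'$ depends only on $\theta,C,M$. The ratio $\chi(\Phi)/\chi(\Phi_0)$ is a function of $Y$ which is Lipschitz and bounded above and away from zero, with constants independent of $p$ and of the conditioning. To any given accuracy, it is therefore a polynomial in $Y$ of bounded degree with bounded coefficients.

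Each moment $\E Y^m$ is an average of terms $\E\prod_{a\le m}f_{U^{(a)}}(U^{(a)*}z_j)$. By (b), these change by $o(1)$, uniformly, when $z_j$ is replaced by $z_j^S$. Thus each replacement multiplies the conditional expectation of $\chi(\Phi)$ by $1+o(1)$, uniformly. This gives \eqref{eq:mult}.
\end{proof}

In case I we must control all test vectors, and not only those covered by Proposition \ref{prop:replace}. The next result does so after deleting a few rows and columns. Say that $T$ has \emph{standard form} if
\begin{equation}\label{eq:std}
T=I+E(T_0-I)E^*,\qquad E=\begin{pmatrix}I_m&0\\0&E'\end{pmatrix},\qquad \max_{i>m}|E_i|\to0,
\end{equation}
where $E$ is a $d$-frame, and $m\ge0$, $d\ge k$ and $T_0>0$ are fixed. Put
\begin{gather*}
w_i=\frac1p+|E_i|^2,\qquad \delta_p=\max_{i>m}w_i^{1/8},\\
\cU_S=\{U:\ U^*T^{-1}U=I_k,\ |U_i|\le\delta_p\text{ for }i\notin S\},\qquad
F_S(Z)=\sup_{U\in\cU_S}\lambda_k(\hat Q_U(Z)).
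\end{gather*}
By the min-max principle, $F_S(Z)\le s_k$. For a set $D$ of rows and a set $D'$ of columns, let $Z'$ be $Z$ with these deleted, and let $(T^{-1})'$ be the corresponding principal submatrix of $T^{-1}$. Let $s_k(Z;D,D')$ be the $k$th largest root $s$ of $\det(\frac1nZ'Z'^*-s(T^{-1})')=0$.

\begin{prop}\label{prop:remove}
Let $T$ have standard form and $S=\{1,\dots,m\}$. Given $x,L>0$ and $0<\delta<1/2$, there is $M$ such that the following holds for large $p$, outside probability $e^{-Ln}$. If $F_S(Z)\le x$, there are $D,D'$ with
\begin{equation}\label{eq:DD}
\sum_{i\in D}w_i\le\delta,\qquad|D'|\le\delta n,
\end{equation}
such that $s_k(Z;D,D')\le(x+2\delta\|T\|)/(1-\delta)$. The same holds for $Z^S$.
\end{prop}

\begin{proof}
Let $\mathcal P=\{\Pi:0\le\Pi\le I,\ \tr\Pi=k\}$. For $\Pi\in\mathcal P$ and $u=\Pi^{1/2}\zeta$, with $\zeta$ standard Gaussian,
\[
\min\{z_j^*\Pi z_j,K\}\le CK\,\E_\zeta\min\{1,|u^*z_j|/\sqrt K\},\qquad \E|u|^2=k .
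\]
Hence, by Lemma \ref{lem:small}, for a large constant $K$ and outside probability $e^{-Ln}$,
\begin{equation}\label{eq:apriori}
\frac1n\sum_j\min\{z_j^*\Pi z_j,K\}\le\frac{\delta^2K}2\qquad\text{for all }\Pi\in\mathcal P .
\end{equation}
We also require $K\ge2kx\|T^{-1}\|/\delta^2$. From now on $Z$ is fixed.

For $a\in[0,1]^n$ and $t\in[0,\infty)^p$, set $A=\frac1n\sum_ja_jz_jz_j^*-xT^{-1}-\diag(t)$ and
\[
\mathcal G(\Pi;a,t)=\tr\Pi A+\frac Kn\sum_j(1-a_j)+(K+k)\sum_iw_it_i .
\]
This is affine in $\Pi$ and in $(a,t)$, and
\begin{equation}\label{eq:coer}
\mathcal G\bigl(\tfrac kpI;a,t\bigr)\ge-kx\|T^{-1}\|+\frac Kn\sum_j(1-a_j)+K\sum_iw_it_i .
\end{equation}
By the minimax theorem there is a saddle point, at which $\Pi$ maximizes and $(a,t)$ minimizes. Minimizing over $a$ with $t=0$ shows that the saddle value is at most the left side of \eqref{eq:apriori}. So \eqref{eq:coer} gives $\frac1n\sum(1-a_j)+\sum w_it_i\le\delta^2$. Thus $D=\{i:t_i>\delta\}$ and $D'=\{j:a_j<1-\delta\}$ satisfy \eqref{eq:DD}. If $\lambda_k(A)\le\delta$, interlacing gives
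\[
\lambda_k\Bigl(\frac{1-\delta}nZ'Z'^*-x(T^{-1})'-2\delta\Bigr)\le0,
\]
which implies the conclusion.

Suppose instead that $\lambda_k(A)>\delta$. Since $\Pi$ maximizes $\tr\Pi A$, its range is spanned by eigenvectors of $A$ with eigenvalues at least $\lambda_k(A)$. Since $(a,t)$ minimizes,
\[
\Pi_{ii}\le(K+k)w_i\ \text{ for all }i,\qquad z_j^*\Pi z_j\le K\ \text{ whenever }a_j>0 .
\]
Let the columns of $V$ be $k$ independent copies of $\Pi^{1/2}\zeta$. Then
\[
\E\sum_{i>m}|V_i|^4\le C_K\sum_{i>m}w_i^2\le C_K(d+1)\delta_p^8,\qquad \E\,\frac1n\sum_ja_j|V^*z_j|^4\le C_K .
\]
Given the other columns, the component of one column orthogonal to them is a centered Gaussian vector with second moment at least $k-(k-1)=1$. So with probability at least $1/2$ all these $k$ components have length bounded below in terms of $k$, and then $\|(V^*V)^{-1}\|\le C$. By Markov's inequality, there is a realization for which $U=V(V^*T^{-1}V)^{-1/2}$ satisfies
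\[
\max_{i>m}|U_i|\le C_K'\delta_p^2,\qquad\frac1n\sum_ja_j|U^*z_j|^4\le C_K' .
\]
For large $p$ we have $U\in\cU_S$. As $\ran U\subset\ran\Pi$,
\[
\hat Q_U(Z)\ge\frac1n\sum_ja_jU^*z_jz_j^*U-\frac{C_K'}M\ge x+\delta U^*U-\frac{C_K'}M .
\]
Since $U^*U\ge\|T^{-1}\|^{-1}$, this contradicts $F_S(Z)\le x$ when $M$ is large.
\end{proof}

\section{Proof of Theorems \ref{thm1}, \ref{thm2} and \ref{thm3}}\label{sec:proof}

It suffices to consider a subsequence along which $\PP(\cE)^{1/n}$ and $e^{-J(\cL_p)}$ converge, and we may pass to further subsequences freely.

We first reduce to the standard form. Write $T=I+VAV^*$, where $V$ is an $r$-frame and $A$ is fixed. Permute the coordinates so that $|V_i|$ is non-increasing, and assume that each $V_i$ converges, to $V_i^\infty$ say. Choose $m\ge k$ with $\sum_{i>m}|V_i^\infty|^2<\eps^2$. Choose $m_p\to\infty$ so slowly that $\sum_{i\le m_p}|V_i-V_i^\infty|^2\to0$. The rows after the $m_p$th tend to $0$ uniformly, and we may assume that $\sum_{i>m_p}V_i^*V_i$ converges. Up to $o(1)$ in norm, these rows then form a frame with uniformly small rows, multiplied by a fixed matrix. So $V$ is within $2\eps$ of $EW$, with $E$ as in \eqref{eq:std} and $W$ fixed, and $T$ is within $O(\eps)$ of $I+EWAW^*E^*$. This change multiplies each $s_j$ by $1+O(\eps)$. By Lemma \ref{lem:cont}, we may assume \eqref{eq:std} from now on.

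Call $S\supset\{1,\dots,m\}$ \emph{small} if $|S|\le C\delta_p^{-2}$. Since $\delta_p\ge p^{-1/8}$, there are $e^{o(n)}$ small sets. The rows of $E'$ in a small set have total squared norm $O(\delta_p^6)$.

\subsection{When an eigenvalue moves towards the bulk}\label{sec:in}

We prove Theorem \ref{thm1}. Let $S=\{1,\dots,m\}$ and $\rho=\rho_E^S$. This is the law of $T_0^{1/2}$ applied to $m$ copies of $\xi$ and $d-m$ Gaussian variables, so it does not depend on $p$. In an orthonormal basis starting with $E$, the matrix $n^{-1/2}T^{1/2}Z^S$ has the form of $X$ in Section \ref{sec:gauss}. Here $R$ is independent of $G$, and the columns of $\sqrt nR$ are independent with law $\rho$. Proposition \ref{prop:gauss} and Lemma \ref{lem:laplace} give
\begin{equation}\label{eq:hyb}
\PP\bigl(s_k(Z^S)\le x\bigr)^{1/n}\to e^{-J(\rho)}.
\end{equation}
(For the upper bound, take the $L^n$ norm over $Q$ in the second statement of the proposition. For the lower bound, use \eqref{eq:tilt}.)

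\emph{Upper bound.} We have $F_S(Z)\le x$ on $\cE$. Propositions \ref{prop:replace} and \ref{prop:remove} show that, for any $L$ and $\delta$,
\[
\PP(\cE)\le e^{\delta n}\sum_{D,D'}\PP\bigl(s_k(Z^S;D,D')\le x+C\delta\bigr)+e^{-Ln}.
\]
The sum is over the $e^{o_\delta(1)n}$ pairs satisfying \eqref{eq:DD}. Such a set $D$ is disjoint from $S$, and $E'$ with the rows in $D$ deleted is within $O(\delta)$ of a frame. So, up to a factor $1+O(\delta)$, $s_k(Z^S;D,D')$ has the law of the eigenvalue in \eqref{eq:hyb} for the dimensions $p-|D|$ and $n-|D'|$. Continuity in $(c,x)$ gives $\lim\PP(\cE)^{1/n}\le e^{-J(\rho)}$.

\emph{Lower bound.} Fix $x'\in(x_+,x)$, and let $J'$ be the value of $J(\rho)$ at $x'$. Enlarge $Z$ to a matrix $Z^+$ with $\lceil(1+2\delta)p\rceil$ rows and $\lceil(1+2\delta)n\rceil$ columns, and replace $T$ by $T\oplus I$. Apply \eqref{eq:hyb} at $x'$, the bound $F_S\le s_k$, Proposition \ref{prop:replace} in the reverse direction, and Proposition \ref{prop:remove} to this model. We find that some deterministic pair $D,D'$, satisfying \eqref{eq:DD} for the enlarged model, has
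\[
\PP\bigl(s_k(Z^+;D,D')\le x'+C\delta\bigr)^{1/n}\ge e^{-J'}-o_\delta(1).
\]
At least $p$ rows and $n$ columns remain. Delete further columns, and further rows among the added ones, until exactly $p$ rows and $n$ columns remain. This does not increase the eigenvalue. Move the surviving added rows into the places of the deleted original rows. The result is a copy of $Z$. The inverse population matrix has become $I+\tilde E(T_0^{-1}-I)\tilde E^*$, where $\tilde E$ is $E$ with the rows in $D$ set to zero. By \eqref{eq:DD}, $\|\tilde E-E\|\le\sqrt\delta$. Hence
\[
\PP\bigl(s_k\le x'+C\sqrt\delta\bigr)^{1/n}\ge e^{-J'}-o_\delta(1).
\]
Letting $\delta\to0$ and then $x'\uparrow x$ gives $\lim\PP(\cE)^{1/n}\ge e^{-J(\rho)}$.

\emph{Identification of the rate.} It remains to show that
\begin{equation}\label{eq:ident}
J(\cL_p)\to J(\rho).
\end{equation}
By (b), $\rho_E\to\rho$. So \eqref{eq:marg} and Lemma \ref{lem:laplace} give $\liminf J(\cL_p)\ge J(\rho)$. Conversely, let $\nu=f\rho$ with $f$ continuous and compactly supported, and let $\nu_p(dy)\propto f(E^*y)\cL_p(dy)$. Then $H(\nu_p|\cL_p)\to H(\nu|\rho)$.

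For any unit vectors $v=v_p\perp\ran E$, the variables $v^*z$ and $E^*z$ are asymptotically independent. Indeed, by (b) we may make the coordinates Gaussian outside the small set $S\cup\{i:|v_i|>\delta_p\}$. The vector $v$ vanishes on $S$, the contribution of $E'$ on the small set is $o(1)$, and the two Gaussian parts have covariance $o(1)$. With (c), it follows that $\Sigma_{\nu_p}$ is within $o(1)$ in norm of $\Sigma_\nu\oplus I$, in a basis starting with $E$. Eigenvalues near $1$ cost nothing, because $\omega>1$. So $\phi(\Sigma_{\nu_p})\to\phi(\Sigma_\nu)$. This proves \eqref{eq:ident} and Theorem \ref{thm1}.

\subsection{When an eigenvalue moves away from the bulk: lower bounds}

In cases II and III the function $\phi$ is bounded. We fix $L>\sup\phi+1$ and neglect events of probability $e^{-Ln}$. Put
\[
F_S^-(Z)=\inf_{U\in\cU_S}\lambda_1(\hat Q_U(Z)).
\]
Let $\cF\subset\F^p$ be a subspace of dimension $o(p)$ which contains $\ran E$ and the coordinate space $\F^S$. It is invariant under $T$, and $T=I$ on $\cF^\perp$. Let $O_\perp$ be a frame spanning $\cF^\perp$. For a $k$-frame $O$ in $\cF$, the matrix
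\begin{equation}\label{eq:XO}
X_O=n^{-1/2}(O,O_\perp)^*T^{1/2}Z^S=\begin{pmatrix}R\\G\end{pmatrix}
\end{equation}
is as in Section \ref{sec:gauss}. The block $R$ is independent of $G$, and the columns of $\sqrt nR$ have law $\rho_O^S$.

By \eqref{eq:marg}, choose $O=O_p$ with $J(\rho_O)=J(\cL_p)+o(1)$, and assume that $\rho_O\to\rho$. Then $J(\cL_p)\to J(\rho)$ by Lemma \ref{lem:laplace}. Let
\[
S=\{i:|(T^{1/2}O)_i|>\delta_p/2\},\qquad\cF=\F^S+\ran E+\ran O .
\]
By (b), $\rho_O^S\to\rho$. Take a nearly optimal $\nu=f\rho$. By (c), $\rho$ has an invertible covariance, so after a small change of $f$ the matrix $\Sigma_\nu$ is invertible. Let $x'$ be slightly beyond $x$. By \eqref{eq:tilt} and Proposition \ref{prop:gauss}, the following event has probability at least $e^{-n(J(\rho)+\eps)}$: the matrix $X_OX_O^*$ has $k$ eigenvalues at or beyond $x'$, and $\|X_O\|$, $\|(RR^*)^{-1}\|$ and all columns of $\sqrt nR$ are bounded by a constant.

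Let $V=\binom{V_1}{V_2}$ be a frame of the corresponding eigenvectors, and set $U=T^{1/2}OV_1+O_\perp V_2$. Then $U^*T^{-1}U=I$ and $n^{-1/2}U^*Z^S=V^*X_O$. The event and the law of $X_O$ are invariant under left rotations of $G$, and under right rotations which fix the rows of $R$. Averaged over the left rotations, $\sum_i|(O_\perp V_2)_i|^4$ is $O(1/p)$. The projection of $V^*X_O$ on the row space of $R$ is a bounded matrix times $R$, and its remaining part is rotated uniformly by the right rotations. So the average of $\frac1n\sum_j|U^*z_j^S|^4$ is bounded. With conditional probability at least $1/2$, therefore,
\[
U\in\cU_S,\qquad\bigl\|\hat Q_U(Z^S)-V^*X_OX_O^*V\bigr\|\le C/M .
\]

In case II this gives $F_S(Z^S)\ge x'-C/M$. Take $M$ large. Proposition \ref{prop:replace} and $s_k\ge F_S(Z)$ then yield the lower bound in Theorem \ref{thm2}.

In case III it gives $F_S^-(Z^S)\le x'$. Fix $x''\in(x',x)$. By Proposition \ref{prop:replace}, with probability at least $e^{-n(J(\rho)+3\eps)}$ some $U\in\cU_S$ has $\hat Q_U(Z)\le x''$. At most $kxn/M$ columns have $|U^*z_j|^2>M$, and after deleting them $\frac1nU^*Z'Z'^*U\le x''$. Run this argument with $\lceil(1+\delta)n\rceil$ columns in place of $n$, and with $M$ so large that $n$ columns remain. There are $e^{o_\delta(1)n}$ choices of $n$ columns, and each gives a copy of $Z$. For small $\delta$, one of these copies has $s_{p+1-k}\le x$. Continuity in $c$ yields the lower bound in Theorem \ref{thm3}.

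\subsection{When an eigenvalue moves away from the bulk: upper bounds}

For a small set $S$, let $\cF=\F^S+\ran E$. Unit vectors of $\cF$ have entries $o(1)$ outside $S$, because $E'$ has mass $o(1)$ on $S$. By (b), for any sequence of small sets $S$ and $k$-frames $O$ in $\cF$, the laws $\rho_O^S$ and $\rho_O$ have the same subsequential limits. Proposition \ref{prop:gauss}, Lemma \ref{lem:laplace} and \eqref{eq:marg} therefore give
\begin{equation}\label{eq:upper}
\limsup\ \sup_{S,O}\PP\bigl(X_OX_O^*\text{ has $k$ eigenvalues at or beyond }x\bigr)^{1/n}\le\lim e^{-J(\cL_p)}.
\end{equation}
Adding $k$ Gaussian rows to $X_O$ does not affect this bound. Changing $x$ and $n$ by factors $1+O(\delta)$ changes it by $o_\delta(1)$.

On $\cE$ there is $U$ with $U^*T^{-1}U=I_k$ such that all eigenvalues of $\frac1nU^*ZZ^*U$ are at or beyond $x$. It belongs to $\cU_S$ for a small set $S$, which we fix at the price of a factor $e^{o(n)}$.

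\emph{Case III.} We have $F_S^-(Z)\le x$. By Proposition \ref{prop:replace}, it suffices to bound the probability that $F_S^-(Z^S)<x+\delta$. Take $U$ with $\hat Q_U(Z^S)\le x+\delta$. Delete the columns with $|U^*z_j^S|^2>M$, and those whose projection on $\cF$ is longer than $n$. By (a), for large $M$ these lie in a set of $\lceil\delta n\rceil$ columns, outside a negligible event. Fix this set at the price $e^{o_\delta(1)n}$, and delete all of it.

The remaining sample covariance matrix has $k$ eigenvalues at most $x+C\delta$. So has $X_OX_O^*$, formed from the remaining columns, whenever $\ran O$ contains the projections on $\cF$ of the $k$ eigenvectors. By the bound on the columns, we may take $O$ from an $n^{-2}$-net, with an error $o(1)$ in the singular values. This net has size $e^{O(\dim\cF\log n)}=e^{o(n)}$. Now \eqref{eq:upper} completes the proof of Theorem \ref{thm3}.

\emph{Case II.} Here the exceptional columns cannot be deleted. We show instead that Gaussian columns do at least as well. By (d), all data matrices below may be assumed to have norm at most $C\sqrt n$. For large $M$, the columns with $|U^*z_j|^2>M$ lie in a set $D$ of size $\lceil\delta n\rceil$, which we fix at the price $e^{o_\delta(1)n}$. Condition on the submatrix $Z_D$ of these columns, and apply Proposition \ref{prop:replace} to the others with
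\[
\Psi(U,Q)=\lambda_k\Bigl(\frac{n-|D|}nQ+\frac1nU^*Z_DZ_D^*U\Bigr).
\]
We are left with the event that the data matrix $(Z_D,Z^S_{D^c})$ has $s_k\ge x-\delta$.

Project its first $k$ left singular vectors on $\cF$, and its first $k$ right singular vectors on $\F^D$, the singular vectors being taken after multiplication by $T^{1/2}$. This gives $k$-frames $O$ in $\cF$ and $Y$ in $\F^D$ such that the $k$th squared singular value of
\begin{equation}\label{eq:four}
n^{-1/2}(O,O_\perp)^*T^{1/2}\bigl(Z_DY,\ Z^S_{D^c}\bigr)=\begin{pmatrix}A&R\\K&G\end{pmatrix}
\end{equation}
is at least $x-\delta$. Lowering the threshold to $x-C\delta$, we may take $O$ and $Y$ from $\delta$-nets. These have size $e^{o_\delta(1)n}$, so we may fix $O$ and $Y$.

Let $O_1$ be a frame spanning $\cF\ominus\F^S$, which has dimension $d-m$. Put $P=n^{-1/2}O_1^*Z_DY$ and $\Gamma=K^*K$. The pair $(P,\Gamma)$ is independent of the rows in $S$ and of the columns outside $D$. Given the rows in $S$, the block $A$ is an affine Lipschitz function of $P$. By the left invariance of $G$, the conditional law of the singular values of \eqref{eq:four} depends on $K$ only through $\Gamma$. For different values of $(P,\Gamma)$, the singular values can thus be coupled so as to be Lipschitz in $(P,\Gamma^{1/2})$.

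Cover the bounded range of $(P,\Gamma)$ by finitely many balls of radius $\eta$. For a center $(P_0,\Gamma_0)$, let $\Gamma_1=\max\{\Gamma_0,c\}$ in the sense of functional calculus. Apply (d) to the exponent
\[
\beta n\operatorname{Re}\tr P_0^*P+\frac{\beta n}2\tr(I-c\Gamma_1^{-1})\Gamma .
\]
Chernoff's bound shows that the ball has probability at most
\begin{equation}\label{eq:ball}
\exp\Bigl(-\frac{\beta n}2\bigl[\tr P_0^*P_0+\tr g_c(\Gamma_1)-o_\eta(1)\bigr]\Bigr).
\end{equation}
Now form a Gaussian version of \eqref{eq:four}, by using $Z^S_D$ in place of $Z_D$ and adding $k$ Gaussian rows. By (e), its pair $(P,\Gamma)$ lies within $\eta$ of $(P_0,\Gamma_1)$ with at least the probability \eqref{eq:ball}, up to a factor $e^{o_\eta(1)n}$. Its singular values at $(P_0,\Gamma_1)$ dominate in law those of \eqref{eq:four} at $(P_0,\Gamma_0)$. To see this, realize $\Gamma_1$ by placing $(\Gamma_1-\Gamma_0)^{1/2}$ in the $k$ added rows of $K$, and then delete these rows.

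Take $\eta$ small in terms of $\delta$ and sum over the balls. Up to a factor $e^{o_\delta(1)n}$, our probability is at most that of the $k$th squared singular value of the Gaussian version being at least $x-C'\delta$. That version is $X_O$ with $k$ added rows, multiplied on the right by the frame $Y\oplus I$. This multiplication does not increase singular values. So \eqref{eq:upper} completes the proof of Theorem \ref{thm2}.

\subsection{Proof of Corollary \ref{cor}}

(i) The limit in \eqref{eq:BS} satisfies the inequality defining $\cE$ exactly when $\phi(T)=0$. In that case $\nu=\cL_p$ gives the rate $0$. Conversely, suppose that $H(\nu_p|\cL_p)+\phi(\Sigma_{\nu_p})\to0$ along a subsequence. Pinsker's inequality and (c) give $\Sigma_{\nu_p}\ge T-o(1)$. Under \eqref{eq:ssg}, the entropy inequality gives
\[
\theta\,v^*(\Sigma_{\nu_p}-T)v\le H(\nu_p|\cL_p)+C\theta^2
\]
for unit $v$ and small $\theta>0$, so that also $\Sigma_{\nu_p}\le T+o(1)$. In each case monotonicity yields $\phi(T)=0$.

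(ii) Here $T$ has standard form with $m=0$. In case I the law $\rho$ in \eqref{eq:ident} is then Gaussian. In case II, (d) and \eqref{eq:dual} show that $J(\rho_O)$ is at least its value for the Gaussian law with covariance $O^*TO$. By interlacing and a linear change of variables, this is at least its value for the covariance $\diag(\sigma_1,\dots,\sigma_k)$. By (b) and Lemma \ref{lem:laplace}, the latter is attained in the limit by a frame of leading eigenvectors with uniformly small entries. Now use \eqref{eq:marg}.

(iii) Apply \eqref{eq:ident} with $d=1$. If $u=e_1$ and $|\xi|=1$, every $\nu$ of finite relative entropy has $\Sigma_\nu=\alpha$. If $\max_i|u_i|\to0$, then $\rho$ is Gaussian with variance $\alpha$, and the least entropy for $\Sigma_\nu=q$ is $\frac\beta2g_1(q/\alpha)$. The function $g_1(q/\alpha)+\kin_x(q)$ decreases on $(0,\omega]$. On $(\omega,x)$ its derivative is $\frac1\alpha-1+\frac c{x-q}$, which is increasing and vanishes at $q_*\in(\omega,x)$. \qed

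\end{document}
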